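\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Even}{\mathsf{E}}
\newcommand{\Odd}{\mathsf{O}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\proc}[1]{\textnormal{\textsc{#1}}}
\newcommand{\atr}{\proc{Attr}}

\title{Solving Parity Games with a Constant Number of Bits\\ per Vertex in Time $n^{\Oo(\log\log n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recursive algorithm of Lehtinen, Parys, Schewe, and Wojtczak solves parity games with $n$ vertices, $m$ edges, and $d$ priorities in time $n^{\Oo(\log(2+d/\log n))}$ and memory $\Oo(m+n\log n)$. Polynomial-time algorithms have appeared since, but in every subexponential algorithm known to us the number of bits kept per vertex is unbounded. We give a deterministic algorithm that, with read-only access to the game, uses $\Oo(n)$ bits of working memory in total and runs in time $n^{\Oo(\log\log n)}$, for any number of edges and priorities. It computes both winning regions and writes out positional winning strategies.
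\end{abstract}

\section{Introduction}

In a parity game two players, Even and Odd, push a token forever through a directed graph whose vertices carry priorities. The parity of the largest priority that keeps recurring determines the winner. Deciding who wins is the combinatorial core of model checking the modal $\mu$-calculus, where memory is as much a concern as time.

The time complexity of the problem has fallen dramatically. Calude et al.~\cite{CJKLS} made it quasipolynomial. Lehtinen, Parys, Schewe, and Wojtczak~\cite{LPSW} showed that Zielonka's recursion~\cite{Zie} can be pruned to run in time $n^{\Oo(\log(2+d/\log n))}$ with memory $\Oo(m+n\log n)$, on games with $n$ vertices, $m$ edges, and $d$ priorities. In late 2026, OpenAI's price search~\cite{OAI} led to polynomial-time algorithms. Using a search of Hajiaghayi and Mittal, Comin~\cite{Com} obtains the explicit bound of $\Oo(m+n^{40}(d+1))$ arithmetic operations.

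Memory has moved much less. Succinct progress measures~\cite{JL} take $\Oo(\log n\log d)$ bits per vertex. Jurdzi\'nski, Morvan, and Thejaswini~\cite{JMT} implement the quasipolynomial recursive algorithms with $\Oo(\log d)$ sets of vertices, which is $\Oo(n\log n)$ bits in the worst case. The price search in~\cite{Com} works with numbers of order $d\log n$ bits at every vertex, in addition to its pool of weighted predictors. A single attractor, by contrast, needs one bit per vertex. We know of no earlier subexponential-time algorithm for general parity games that uses $\Oo(n)$ bits.

In this paper we solve all parity games with $\Oo(n)$ bits of working memory, given read-only access to the game, in time $n^{\Oo(\log\log n)}$ (Theorem~\ref{thm:main}). This improves both worst-case bounds of~\cite{LPSW}, and it improves the memory bounds of all the algorithms above. It does not improve the best known running time. Our bound is slightly superpolynomial, even when $d=\Oo(\log n)$, where the bound of~\cite{LPSW} is polynomial.

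The main idea is to replace the stack of Zielonka's algorithm by one set of vertices, the \emph{pool}, from which a stack is rebuilt in each round. A round divides a subgame between the players, and only the \emph{smaller} share enters the pool. The pool thus never holds more than three quarters of the vertices, and it can be examined by recursion on a smaller game. Discarding the larger share loses information. We show that, nevertheless, after $n^2$ rounds either a dominion has turned up or the history of the rounds identifies a player who wins everywhere.

This recursion, presented in Section~\ref{sec:pool}, already gives $\Oo(n)$ bits in time $n^{\Oo(\log n)}$. In Section~\ref{sec:fast} we give a faster solver that uses polylogarithmically many bits per vertex. It fits into $\Oo(n)$ bits after only $\Oo(\log\log n)$ levels of the recursion, and Section~\ref{sec:main} combines the two.

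\section{Preliminaries}

A \emph{parity game} is a finite directed graph without sinks. Each vertex $v$ is owned by Even ($\Even$) or Odd ($\Odd$) and has a priority $\pi(v)\in\{1,\dots,d\}$. We write $\wp$ for a player and $\bar\wp$ for the opponent. Even priorities \emph{favour} Even and odd ones favour Odd. An infinite play is won by the player favoured by its largest recurring priority. The \emph{winning regions} of the two players partition the vertices, and to \emph{solve} the game is to compute them.

A \emph{subgame} is a set of vertices that induces a graph without sinks. A \emph{dominion} of $\wp$ in a subgame $H$ is a set $D\subseteq H$ from which $\wp$ can win in $H$ while keeping the play in $D$. The \emph{attractor} $\atr_\wp(X,H)$ consists of the vertices from which $\wp$ can force a visit to $X$ in $H$. Its complement in $H$ is a subgame that $\wp$ cannot leave. If $D$ is a dominion of $\wp$, then $\wp$ wins on $\atr_\wp(D,H)$, and deleting this attractor does not change the winner elsewhere~\cite{Zie}.

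The game is given in read-only memory, the output is write-only, and working memory is measured in bits. Logarithms are binary. We assume $4\le d\le 2n$. This loses nothing, as $\pi(v)$ can be replaced by $2\,|\{w:\pi(w)\le\pi(v)\}|-(\pi(v)\bmod 2)$, computed whenever it is needed. By repeated sweeps, an attractor is computed in polynomial time with one bit per vertex and a constant number of counters.

Section~\ref{sec:fast} also uses \emph{games with exits}. In such a game every vertex has at least one outgoing edge, and each edge is either \emph{inner}, leading to a vertex of the game, or an \emph{exit} marked with a player. A subgame is a game without exits.

We order $\Q^d$ lexicographically, with coordinate $d$ the most significant. The \emph{level} $\lev(g)$ of $g\ne0$ is the index of its most significant nonzero coordinate, taken with the sign of that coordinate, and $\lev(0)=0$. The map $\lev$ is monotone and invariant under positive scaling. Moreover $\lev(-g)=-\lev(g)$, and $\lev(g+h)=\max(\lev g,\lev h)$ for $g,h\ge0$. For $1\le j\le d+1$ we write
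\[
g\succeq_j h\iff \lev(g-h)>-j,\qquad g\succ_j h\iff\lev(g-h)\ge j .
\]
These are the weak and strict lexicographic comparisons of coordinates $d,\dots,j$. In particular $g\succeq_j h$ implies $g\succeq_i h$ for $i\ge j$.

Let $S$ be a set of vertices and $A\colon S\to\Q^d$. An edge from $v\in S$ is \emph{good} for $\wp$ if
\begin{itemize}
\item it is an exit marked $\wp$, or
\item it is an inner edge to some $w\in S$ with $A(w)\succeq_{\pi(v)}A(v)$, and $A(w)\succ_{\pi(v)}A(v)$ in case $\pi(v)$ favours $\bar\wp$.
\end{itemize}
The pair $(S,A)$ is a \emph{certificate} of $\wp$ if every vertex of $\wp$ in $S$ has a good edge and all edges from vertices of $\bar\wp$ in $S$ are good. We then say that $A$ \emph{certifies} $S$, and we use the same word for restrictions of $A$. Certificates appear only in proofs.

Certificates are parity progress measures, up to sign and the order of priorities. We rely on the classical theorem that, in a game without exits, the winning region of each player has a certificate of that player~\cite{EJ,Jur}. We also need the following facts.

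\begin{lem}\label{lem:cert}
Let $(S,A)$ be a certificate of $\wp$ in a subgame $H$, and let $X\subseteq H$.
\begin{enumerate}[label=(\roman*)]
\item $S$ is a dominion of $\wp$ in $H$.
\item If $X\cap S=\emptyset$, then $S\subseteq H\setminus\atr_{\bar\wp}(X,H)$, and $A$ certifies $S$ in this subgame.
\item $A$ certifies $S\setminus\atr_\wp(X,H)$ in $H\setminus\atr_\wp(X,H)$.
\end{enumerate}
\end{lem}

\begin{proof}
Player $\wp$ can keep the play on good edges. Suppose that the largest recurring priority $j$ of such a play favours $\bar\wp$. Then $A$ eventually never decreases with respect to $\succeq_j$ and increases infinitely often, which is impossible as $S$ is finite. This gives (i). Since $\bar\wp$ cannot force the play out of $S$, (ii) follows. For (iii), a vertex of $\wp$ outside the attractor has no edge into it, so it keeps its good edge. The remaining edges of the vertices of $\bar\wp$ stay good.
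\end{proof}

\section{A recursion on the number of vertices}\label{sec:pool}

In this section we solve a subgame $G$ with $k\ge1$ vertices by polynomially many calls to a solver for subgames with at most $3k/4$ vertices. Across these calls we keep only a constant number of sets.

\subsection{The algorithm}

For a subgame $H\subseteq G$ and a set $U$ with $|U|\le 3k/4$, let $\proc{Dom}_\wp(U,H)$ be the winning region of $\wp$ in
\[
H\setminus\atr_{\bar\wp}(H\setminus U,H).
\]
This subgame lies in $U$, so one recursive call solves it. Player $\bar\wp$ cannot leave it, so $\proc{Dom}_\wp(U,H)$ is a dominion of $\wp$ in $H$. By Lemma~\ref{lem:cert}, this dominion contains every subset of $U$ that has a certificate of $\wp$ in $H$.

A round, shown in Algorithm~\ref{alg:round}, goes down through the priorities as Zielonka's algorithm does. Before it removes the attractor of a priority, it removes the dominions that lie in the pool $U$. Once at most half of $G$ is left, it solves what is left. The round returns a new pool, a \emph{chosen player} $\sigma$, and a \emph{rank} $i$.

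\begin{algorithm}[ht]
\caption{$\proc{Round}(G,U)$, where $|G|=k$}\label{alg:round}
\begin{algorithmic}[1]
\STATE $H':=G$;\quad $j:=d$
\REPEAT
 \STATE $H:=H'$
 \IF{$\proc{Dom}_\wp(U,H)\neq\emptyset$ for some player $\wp$}
  \STATE $X:=\proc{Dom}_\wp(U,H)$;\quad $i:=j+1$
 \ELSE
  \STATE $\wp:=$ the player favoured by $j$;\quad $X:=\{v\in H:\pi(v)=j\}$;\quad $i:=j$;\quad $j:=j-1$
 \ENDIF
 \STATE $H':=H\setminus\atr_\wp(X,H)$
\UNTIL{$|H'|\le k/2$}
\STATE $W_{\bar\wp}:=$ the winning region of $\bar\wp$ in $H'$;\quad $W_\wp:=H\setminus W_{\bar\wp}$
\STATE $\sigma:=$ a player with $|W_\sigma|\le|H|/2$
\RETURN $U':=(G\setminus H)\cup W_\sigma$, together with $\sigma$ and $i$
\end{algorithmic}
\end{algorithm}

Ties are broken in a fixed way. Every iteration shrinks $H'$ or decreases $j$, and all priorities in $H'$ are at most $j$, so there are at most $k+d$ iterations. At the end $|H|>k/2$, and hence
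\[
|U'|\le k-|H|/2<3k/4 .
\]

Starting from $U_0=\emptyset$, we perform $k^2$ rounds. Round $s$ turns $U_{s-1}$ into $U_s$ and has chosen player $\sigma_s$ and rank $i_s$. If $\proc{Dom}_\wp(U_s,G)$ is nonempty for some $s$ and $\wp$, we award its $\wp$-attractor to $\wp$, delete it, and start afresh on the remaining subgame.

Otherwise we examine the history. For an interval $I=[a,b]$ of integers in $[0,k^2]$ we define \emph{scores} $f_\Even(I)$ and $f_\Odd(I)$. If $a=b$, both are $1$. If $a<b$, let $c$ be the first round of maximal rank among $a+1,\dots,b$, and put
\begin{equation}\label{eq:score}
f_\wp([a,b])=
\begin{cases}
f_\wp([a,c-1])+f_\wp([c,b])&\text{if }\sigma_c=\wp,\\
\max\bigl(f_\wp([a,c-1]),\,f_\wp([c,b])\bigr)&\text{otherwise.}
\end{cases}
\end{equation}
We award all of $G$ to Odd if $f_\Even([0,k^2])>k$, and to Even otherwise.

\subsection{Correctness}

We measure the progress of a player by the best value of a certificate that is still missing from the pool. For a certificate $(S,A)$ in $G$ and a set $U\not\supseteq S$, put
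\[
t(U)=\max\{A(v):v\in S\setminus U\}.
\]

\begin{lem}\label{lem:round}
Let $(S,A)$ be a certificate of a player $\rho$ in $G$. Suppose that $\proc{Round}(G,U)$ returns $U',\sigma,i$, and that neither $U$ nor $U'$ contains $S$. Then $t(U)\succeq_i t(U')$. If $\sigma=\rho$, then $t(U)\succ_i t(U')$.
\end{lem}

\begin{proof}
Put $t=t(U)$. For a subgame $H$ and an index $h$, let $\mathcal I(H,h)$ be the conjunction of two statements:
\begin{enumerate}[label=(\alph*)]
\item no $v\in S\cap H$ has $A(v)\succ_h t$;
\item $A$ certifies $D_h(H)=\{v\in S\cap H:A(v)\succeq_h t\}$ in $H$.
\end{enumerate}
Initially $\mathcal I(G,d+1)$ holds. Consider an iteration that starts with $\mathcal I(H,j+1)$. We claim that, for the values $\wp,X,i$ it selects, $\mathcal I(H,i)$ holds, and $X\cap D_i(H)=\emptyset$ if $\wp\neq\rho$.

In the first branch $i=j+1$, so $\mathcal I(H,i)$ is the assumption. The sets $X$ and $D_i(H)$ are dominions of $\wp$ and $\rho$, so they are disjoint if these players differ.

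In the second branch $i$ is the value of $j$ at the start of the iteration. All priorities in $H$ are at most $i$, so along good edges $A$ does not decrease with respect to $\succeq_i$. Hence $A$ certifies both $D_i(H)$ and $D^+=\{v\in S\cap H:A(v)\succ_i t\}$, which are subsets of $D_{i+1}(H)$. By the definition of $t$ we have $D^+\subseteq U$. Therefore $D^+\subseteq\proc{Dom}_\rho(U,H)=\emptyset$, which proves $\mathcal I(H,i)$. If $\wp\ne\rho$, a vertex of priority $i$ in $D_i(H)$ would have a good edge into $D^+$, so there is no such vertex. The claim follows.

By the claim and Lemma~\ref{lem:cert}, $\mathcal I(H',i)$ holds, and $D_i(H)\subseteq H'$ if $\wp\ne\rho$. In both branches $i=j+1$ at the end of the iteration, so the next iteration starts with the required assumption.

Now take the last iteration. The set $D_i(H')$ is a dominion of $\rho$ in $H'$. If $\rho=\bar\wp$, then $D_i(H)=D_i(H')\subseteq W_\rho$. If $\rho=\wp$, then $D_i(H)$ misses $W_{\bar\wp}$, and again $D_i(H)\subseteq W_\rho$.

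A vertex $v\in S\setminus U'$ lies in $H$, so $t\succeq_i A(v)$ by (a). If $\sigma=\rho$, it also lies outside $D_i(H)$, so $t\succ_i A(v)$.
\end{proof}

\begin{lem}\label{lem:score}
Suppose that $\proc{Dom}_\wp(U_s,G)=\emptyset$ for both players and all $s\le k^2$. Then
\begin{enumerate}[label=(\roman*)]
\item $f_\Even([0,k^2])\cdot f_\Odd([0,k^2])>k^2$, and
\item a player $\rho$ who wins from some vertex of $G$ has $f_\rho([0,k^2])\le k$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), we have $f_\Even(I)f_\Odd(I)\ge|I|$ by induction on $|I|$, because
\[
(p_1+p_2)\max(q_1,q_2)\ge p_1q_1+p_2q_2
\]
for nonnegative numbers. The interval $[0,k^2]$ has $k^2+1$ elements.

For (ii), take a certificate $(S,A)$ whose set $S$ is the winning region of $\rho$. No $U_s$ contains $S$, so every $t(U_s)$ is defined. We show by induction that $t(U_s)$ takes at least $f_\rho(I)$ different values as $s$ ranges over $I$. This is immediate for singletons and in the second case of~\eqref{eq:score}. In the first case, the rounds $a+1,\dots,b$ all have rank at most $i_c$. By Lemma~\ref{lem:round}, the sequence $t(U_a),\dots,t(U_b)$ never increases with respect to $\succeq_{i_c}$, and it decreases strictly in round $c$. So the values taken on $[a,c-1]$ differ from those taken on $[c,b]$, and their numbers add up. Since $A$ has at most $k$ values, (ii) follows.
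\end{proof}

If $f_\Even([0,k^2])>k$, then Even wins nowhere by (ii). Otherwise $f_\Odd([0,k^2])>k$ by (i), and Odd wins nowhere. In both cases the algorithm answers correctly.

\subsection{Analysis}

A round needs a constant number of sets and counters, and it makes $\Oo(n)$ recursive calls. The history of $k^2$ rounds is too long to store. The rounds are deterministic, however, so we find the splitting round $c$ of any interval, and $\sigma_c$, by replaying them from $U_0$.

We evaluate~\eqref{eq:score} by recursing only into the shorter part of each split. While evaluating $f_\Even(I)$ we keep an interval $I'$ and numbers $p,q$ with
\[
f_\Even(I)=\max\bigl(p+f_\Even(I'),\,q\bigr),
\]
starting from $I'=I$ and $p=q=0$. As long as $I'$ is not a singleton, we split it and compute the score $e$ of the shorter part recursively. We set $p:=p+e$ in the case of a sum, and $q:=\max(q,p+e)$ in the case of a maximum. Then we replace $I'$ by the other part. This recursion has logarithmic depth, so it needs $\Oo(\log^2 n)$ bits. It performs $k^2$ splits in total.

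There are at most $k$ fresh starts, each with $\Oo(k^2)$ replays of $k^2$ rounds. So solving $G$ takes $\Oo(n^6)$ recursive calls, polynomial further time, a constant number of subsets of $G$, and $\Oo(\log^2 n)$ further bits.

A call stores its sets as bit vectors indexed by the vertices of \emph{its own} subgame, in input order. That subgame is itself a bit vector of the caller. To translate an index into a vertex of the input, we scan these vectors up the stack, in polynomial time and with $\Oo(\log n)$ bits. A call at depth $h$ therefore occupies $\Oo((3/4)^h n+\log^2 n)$ bits. The sum over all $\Oo(\log n)$ depths is $\Oo(n)$. Cutting the recursion off at depth $\lceil\log_{4/3}b\rceil$ gives the following theorem.

\begin{thm}\label{thm:pool}
Let $2\le b\le 2n$. Suppose that every subgame with at most $n/b$ vertices of an $n$-vertex parity game can be solved in time $T\ge1$ with $\Oo(n)$ bits. Then the whole game can be solved in time $n^{\Oo(\log b)}\cdot T$ with $\Oo(n)$ bits.
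\end{thm}

For $b=2n$ the assumption is trivial, and we obtain time $n^{\Oo(\log n)}$ with $\Oo(n)$ bits.

\section{A faster solver for small subgames}\label{sec:fast}

To apply Theorem~\ref{thm:pool} with polylogarithmic $b$, we need a fast solver that keeps polylogarithmically many bits per vertex. As in~\cite{LPSW}, our recursive calls only separate the small dominions of the two players. Here smallness is measured by weights, and each recursion level handles all priorities by a binary search.

\subsection{The algorithm}

Let $P$ be a game with exits and $\Lambda=\{-d,\dots,d\}$. A \emph{labelling} is a map $x\colon P\to\Lambda$. Labellings are compared, and their minima and maxima are taken, pointwise. The \emph{verdict} of $x$ on an inner edge $(v,w)$ is a player:
\begin{itemize}
\item for odd $\pi(v)$, it is Even if $x(w)\ge\pi(v)$, and Odd otherwise;
\item for even $\pi(v)$, it is Odd if $x(w)\le-\pi(v)$, and Even otherwise.
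\end{itemize}
The verdict on an exit is its mark.

A \emph{threshold} is one of $\pm\frac12,\pm\frac32,\dots,\pm(d+\frac12)$. A \emph{weighting} gives each vertex $v$ two positive functions of the threshold, a nondecreasing $\alpha_v$ and a nonincreasing $\beta_v$. We require $\alpha_v(\theta)\beta_v(\theta)=\gamma$ for a number $\gamma$ that depends on neither $v$ nor $\theta$. The recursion increases $\gamma$ and stops when $\gamma>1$.

The procedure $\proc{Separate}$ takes constant functions $\alpha_v,\beta_v$. It returns a set that separates Even's certificates of $\alpha$-weight at most $1$ from Odd's certificates of $\beta$-weight at most $1$. We solve a game with $k$ vertices by calling it with all weights equal to $1/k$.

\begin{algorithm}[ht]
\caption{$\proc{Separate}(P,\alpha,\beta)$}\label{alg:sep}
\begin{algorithmic}[1]
\STATE \textbf{if} $P=\emptyset$ or $\gamma>1$ \textbf{then return} $\{v\in P:\alpha_v\le1\}$
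\STATE $x:=\proc{Label}(P,-d,d,\alpha,\beta,3/4)$
\STATE $Z:=$ the vertices from which Even can force an edge with verdict Even under $x$ in one move
\STATE $(\alpha'_v,\beta'_v):=(\frac23\alpha_v,2\beta_v)$ for $v\in Z$, and $(2\alpha_v,\frac23\beta_v)$ for $v\notin Z$
\RETURN $\proc{Separate}(P,\alpha',\beta')$
\end{algorithmic}
\end{algorithm}

The procedure $\proc{Label}$ receives labellings $l\le u$ and returns a labelling between them. It uses the constant $r=152$ and the procedure $\proc{Step}$.

\begin{algorithm}[ht]
\caption{$\proc{Label}(P,l,u,\alpha,\beta,\lambda)$}\label{alg:label}
\begin{algorithmic}[1]
\IF{$\gamma>1$}
 \RETURN $x$, where $x(v)$ is the largest $c\in[l(v),u(v)]\cap\Lambda$ with $\alpha_v(c-\frac12)\le1$, or $l(v)$ if there is none
\ENDIF
\FOR{$i=1,\dots,r$}
 \STATE $u':=u$
 \STATE \textbf{for} $i'=1,\dots,r$ \textbf{do} $u':=\proc{Step}(l,u',\Lambda)$
 \STATE $l:=u'$
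\ENDFOR
\RETURN $l$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\proc{Step}(l,u,I)$, for a nonempty interval $I\subseteq\Lambda$}\label{alg:step}
\begin{algorithmic}[1]
\STATE \textbf{if} $l=u$ \textbf{then return} $l$
\STATE \textbf{if} $I=\{c\}$ \textbf{then return} $\proc{Repair}(l,u,c)$
\STATE choose a threshold $\theta$ that splits $I$ as evenly as possible into $I^-<\theta<I^+$
\STATE $M:=\proc{Probe}(l,u,\theta)$;\quad $y:=u$ on $M$, and $y:=l$ elsewhere
\STATE $x_1:=\proc{Repair}(l,u,y)$;\quad $x_2:=\proc{Repair}(l,u,\theta-\frac12)$
\STATE $z:=\min(x_1,x_2)$
\RETURN $\max\bigl(\proc{Step}(z,x_1,I^+),\,\proc{Step}(z,x_2,I^-)\bigr)$
\end{algorithmic}
\end{algorithm}

The procedure $\proc{Step}$ and its two subroutines inherit $P,\alpha,\beta,\lambda$ from the enclosing call to $\proc{Label}$.

The subroutine $\proc{Repair}(l,u,y)$ takes a guess $y$, which may be a constant labelling. It forms $\hat y=\max(l,\min(u,y))$ and returns $\proc{Label}(P,l,u,\alpha',\beta',1)$, where
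\[
(\alpha'_v(\theta),\beta'_v(\theta))=
\begin{cases}
(\frac12\alpha_v(\theta),\,4\beta_v(\theta))&\text{if }\theta<\hat y(v),\\
(4\alpha_v(\theta),\,\frac12\beta_v(\theta))&\text{if }\theta>\hat y(v).
\end{cases}
\]
This is again a weighting, with product $2\gamma$.

For $\theta>0$, the subroutine $\proc{Probe}(l,u,\theta)$ builds a game with exits on
\[
P'=\{v\in P: l(v)<u(v),\ |l(v)|<\theta\}.
\]
Exits of $P$ keep their marks. An inner edge $(v,w)$ of $P$ with $v\in P'$ is treated as follows:
\begin{itemize}
\item if $\pi(v)>\theta$, it becomes an exit marked with its verdict under $l$;
\item if $\pi(v)<\theta$ and $w\notin P'$, it becomes an exit, marked Even if $l(w)>\theta$ and Odd otherwise;
\item in the remaining case it stays inner.
\end{itemize}
The result is $\{v:l(v)>\theta\}\cup\proc{Separate}(P',\alpha(\theta)/\lambda,\beta(\theta))$.

The case $\theta<0$ is the mirror image. Here $P'=\{v:l(v)<u(v),\ |u(v)|<|\theta|\}$. Inner edges with $\pi(v)>|\theta|$ become exits marked with their verdicts under $u$. Other inner edges to a vertex $w\notin P'$ become exits, marked Odd if $u(w)<\theta$ and Even otherwise. The result is $\{v\in P\setminus P':u(v)>\theta\}\cup\proc{Separate}(P',\alpha(\theta),\beta(\theta)/\lambda)$.

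\subsection{Correctness}

Fix a weighting, a number $\lambda$, and a certificate $(S,A)$ in $P$. For $t\in\Q^d\cup\{\infty\}$ we define the \emph{demand} $a^t\colon S\to\Lambda$, reading $\lev(A(v)-\infty)$ as $-d$. For finite $t$ we also define the \emph{cost} of each vertex:
\[
\begin{array}{l|ccc}
 & a^t(v) & x\text{ \emph{meets} }a^t\text{ if} & \text{cost of }v\text{ at }t\\\hline
\text{certificate of Even} & \lev(A(v)-t) & x\ge a^t\text{ on }S & \alpha_v(a^t(v)-\frac12)\\
\text{certificate of Odd} & -\lev(A(v)-t) & x\le a^t\text{ on }S & \beta_v(a^t(v)+\frac12)
\end{array}
\]
A finite $t$ is \emph{affordable} if, at $t$, the set $S$ costs at most $1$ and the set $\{v\in S:A(v)>t\}$ costs at most $\lambda$. Increasing $t$ weakens the demand and does not increase any cost. Every labelling meets $a^\infty$.

A pair $t\ge t'$ with $t'$ finite is a \emph{move of type} $J\in\Lambda$ if there is an \emph{exceptional set} $X\subseteq S$, of cost at most $1/8$ at $t'$, with two properties. Call $v\in S\setminus X$ \emph{shifted} if $a^{t'}(v)\ne a^t(v)$.
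\begin{enumerate}[label=(M\arabic*)]
\item Every shifted $v$ has $a^{t'}(v)=J$.
\item If $J>0$ for a certificate of Even, or $J<0$ for one of Odd, then $t$ is finite, $\lev(t-t')=|J|$, and every shifted $v$ has $A(v)\ge t$.
\end{enumerate}
Every affordable demand can be reached by a constant number of moves.

\begin{lem}\label{lem:moves}
If $t^*$ is affordable, then there are $\infty=t_0\ge t_1\ge\dots\ge t_r=t^*$ such that every $(t_{i-1},t_i)$ is a move.
\end{lem}

\begin{proof}
We treat a certificate of Even; for Odd only the signs of the types change. We measure costs at $t^*$, which can only overestimate them.

List $S$ by decreasing $A$, and mark the vertices at which the accumulated cost first reaches $1/16,2/16,\dots,1$. Let $p_1>\dots>p_h$ be the distinct values of $A$ at marked vertices, and call them \emph{pivots}. If nothing is marked, take one arbitrary pivot. Then $h\le16$, and the vertices whose values lie in any one interval without pivots cost at most $1/16$ together.

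The \emph{breakpoints} are the midpoints $\mu_i=(p_i+p_{i+1})/2$ and the reflections $2p_i-p_q$ for $i\le q$. They include the pivots, and there are at most $15+136=r-1$ of them. Our sequence consists of $\infty$, the breakpoints above $t^*$ in decreasing order, and enough copies of $t^*$. The pair $(t^*,t^*)$ is a move of type $0$. Any other consecutive pair $t>t'$ has no breakpoint strictly between its members. With $\mu_0=\infty$ and $\mu_h=-\infty$, one of two cases holds for some $i$. Below, conditions that mention $p_0$ or $p_{h+1}$ hold for no vertex.

\emph{Case 1: $\mu_i\le t'<t\le p_i$.} Put $J=\lev(t-t')>0$. If $A(v)\ge p_i$, then $A(v)\ge t$ and $a^{t'}(v)=\max(a^t(v),J)$. If $A(v)\le p_{i+1}$, then $t-t'\le t'-A(v)$. So $t-A(v)$ and $t'-A(v)$ have the same level, and the demand at $v$ is unchanged. The other vertices have values in one interval without pivots, and they form $X$.

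\emph{Case 2: $p_i\le t'<t\le\mu_{i-1}$.} Put $J=-\lev(t'-p_i)\le0$, so that (M2) is vacuous. If $A(v)\ge p_{i-1}$, then $t-t'\le A(v)-t$, and the demand at $v$ is unchanged. If $A(v)\le p_i$, put $g=p_i-A(v)$. For finite $s\ge p_i$ we have
\[
a^s(v)=-\max\bigl(\lev g,\ \lev(s-p_i)\bigr).
\]
Thus $a^{t'}(v)=J$ if $g\le t'-p_i$, and the demand is unchanged if $g\ge t-p_i$. The other vertices have values in the gap just above $p_i$, or in the open interval $(2p_i-t,\,2p_i-t')$. The latter contains no pivot, since the reflection of such a pivot in $p_i$ would be a breakpoint strictly between $t'$ and $t$. So these vertices cost at most $1/8$, and they form $X$.
\end{proof}

A move $(t,t')$ \emph{fits} the labellings $l\le u$ if $t'$ is affordable and
\begin{itemize}
\item for a certificate of Even, $a^t\le l$ and $a^{t'}\le u$ on $S$;
\item for a certificate of Odd, $u\le a^t$ and $l\le a^{t'}$ on $S$.
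\end{itemize}

\begin{lem}\label{lem:correct}
The following statements hold for every certificate $(S,A)$ in $P$.
\begin{enumerate}[label=(\roman*)]
\item The result of $\proc{Separate}(P,\alpha,\beta)$ contains $S$ if the certificate is Even's and $\sum_{v\in S}\alpha_v\le1$. It is disjoint from $S$ if the certificate is Odd's and $\sum_{v\in S}\beta_v\le1$.
\item Let $t$ be affordable, and let $a^t$ be met by $u$ if the certificate is Even's, or by $l$ if it is Odd's. Then the result of $\proc{Label}(P,l,u,\alpha,\beta,\lambda)$ meets $a^t$.
\item If a move $(t,t')$ fits $l\le u$ and its type lies in $I$, then the result of $\proc{Step}(l,u,I)$ meets $a^{t'}$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on the tree of calls, which is finite by Section~\ref{sec:analysis}. The same induction shows at once that $\proc{Label}$ and $\proc{Step}$ always return labellings between $l$ and $u$. We start with an observation.
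\begin{quote}
$(*)$ If $t$ is finite, $x$ meets $a^t$, and $v\in S$ has $A(v)\succeq_{\pi(v)}t$, then the verdict of $x$ on every good edge from $v$ is the owner of the certificate.
\end{quote}
Indeed, a good inner edge $(v,w)$ has $\lev(A(w)-t)>-\pi(v)$, and it has $\lev(A(w)-t)\ge\pi(v)$ if $\pi(v)$ favours the opponent. These are the inequalities that the verdict tests.

\medskip\noindent\emph{Proof of (i).}
If $\gamma>1$, then $\beta_v\le1$ implies $\alpha_v>1$, and the statement follows. Otherwise take a nonempty certificate of Even; the other case is symmetric. Let $t$ be the largest value of $A$ for which $\{v:A(v)<t\}$ has weight at most $1/4$. By maximality, $\{v:A(v)>t\}$ has weight at most $3/4$. So $t$ is affordable, and $x$ meets $a^t$ by (ii). By $(*)$, all $v\in S$ with $A(v)\ge t$ lie in $Z$. The new weight of $S$ is thus at most $\frac23+\frac43\cdot\frac14=1$, and (i) applies to the last call.

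\medskip\noindent\emph{Proof of (ii).}
Let $\gamma>1$. For Even, $\alpha_v(a^t(v)-\frac12)\le1$ and $a^t(v)\le u(v)$ give $x(v)\ge a^t(v)$. For Odd, suppose $x(v)>a^t(v)\ge l(v)$. Then $\alpha_v(x(v)-\frac12)\le1$ and $\beta_v(x(v)-\frac12)\le\beta_v(a^t(v)+\frac12)\le1$, contradicting $\gamma>1$.

Otherwise take $t_0,\dots,t_r=t$ from Lemma~\ref{lem:moves}. All of $t_1,\dots,t_r$ are affordable. For Even, outer iteration $i$ starts with $l\ge a^{t_{i-1}}$ and $u'=u\ge a^{t_i}$. By (iii) for the move $(t_{i-1},t_i)$, every inner iteration preserves $u'\ge a^{t_i}$. So the outer iteration ends with $l\ge a^{t_i}$.

For Odd, every outer iteration starts with $l\le a^t$ and $u'\le a^{t_0}$. By (iii) for the move $(t_{i'-1},t_{i'})$, inner iteration $i'$ ends with $u'\le a^{t_{i'}}$. So the outer iteration ends with $l\le a^t$ again.

\medskip\noindent\emph{Proof of (iii).}
Let $J$ be the type of the move and $X$ its exceptional set. If $l=u$, the statement holds because the move fits. Otherwise we establish two claims.

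\smallskip
\emph{Claim 1. If $y$ meets $a^{t'}$ at all shifted vertices, then $\proc{Repair}(l,u,y)$ meets $a^{t'}$.}

Since the move fits, $\hat y$ also meets $a^{t'}$ at the shifted vertices. Every labelling between $l$ and $u$ meets $a^t$, so $\hat y$ meets $a^{t'}$ on all of $S\setminus X$. The costs at $t'$ are therefore halved outside $X$, and at most quadrupled on $X$. Their new total is at most $\frac12+4\cdot\frac18=1$, and (ii) applies with $\lambda=1$.

\smallskip
\emph{Claim 2. For Even with $J>\theta$, all shifted vertices lie in $M$. For Odd with $J<\theta$, none does.}

We prove both statements for $\theta>0$. The case $\theta<0$ is the mirror image, with the players exchanged.

Take a certificate of Even with $J>\theta$, and let $B=\{v\in S:|a^t(v)|<\theta\}$. By (M2) we have $\lev(t-t')=J$, so every $v\in B$ has $a^{t'}(v)=J$. It follows that $u(v)>\theta$, while $l(v)\ge a^t(v)>-\theta$. Hence every $v\in B$ lies in $P'$ or has $l(v)>\theta$.

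We check that $A$ certifies $B\cap P'$ in $P'$. Let $(v,w)$ be a good inner edge of $P$ with $v\in B\cap P'$. If $\pi(v)>\theta$, it becomes an exit of Even by $(*)$. If $\pi(v)<\theta$, then $A(w)\succeq_{\lceil\theta\rceil}A(v)\succeq_{\lceil\theta\rceil}t$, so $a^t(w)>-\theta$. In that case either $l(w)>\theta$ and the edge becomes an exit of Even, or $w\in B\cap P'$ and the edge stays inner and good.

All $v\in B$ have $A(v)>t'$, so $\sum_{v\in B}\alpha_v(\theta)\le\sum_{v\in B}\alpha_v(J-\frac12)\le\lambda$. By (i), $B\subseteq M$. A shifted vertex has $a^t(v)\ge0$ by (M2). It thus lies in $B$ or has $l(v)>\theta$, and in both cases it lies in $M$.

Now take a certificate of Odd with $J<\theta$, and let $B=\{v\in S\cap P':a^{t'}(v)<\theta\}$. Recall that $l\le a^{t'}$ on $S$. Let $(v,w)$ be a good inner edge of $P$ with $v\in B$. If $\pi(v)>\theta$, it becomes an exit of Odd by $(*)$, applied to $t'$. If $\pi(v)<\theta$, then $A(w)\succeq_{\lceil\theta\rceil}t'$, so $l(w)\le a^{t'}(w)<\theta$. The edge then becomes an exit of Odd or stays a good inner edge into $B$. Thus $A$ certifies $B$ in $P'$.

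Moreover $\sum_{v\in B}\beta_v(\theta)\le\sum_{v\in B}\beta_v(a^{t'}(v)+\frac12)\le1$, so $B\cap M=\emptyset$ by (i). A shifted vertex has $l(v)\le J<\theta$, and if it lies in $P'$, then it lies in $B$. So it is not in $M$. This proves Claim~2.

\smallskip
If $I=\{J\}$, Claim~1 finishes the proof. Otherwise the two claims give the following inequalities on $S$:
\[
\begin{array}{l|cc}
 & J\in I^+ & J\in I^-\\\hline
\text{certificate of Even} & a^{t'}\le x_1 & a^{t'}\le x_2\\
\text{certificate of Odd} & x_2\le a^{t'} & x_1\le a^{t'}
\end{array}
\]
Let $J\in I^+$. For either player the table shows that the move fits $z\le x_1$, so $\proc{Step}(z,x_1,I^+)$ meets $a^{t'}$. For Even, taking the maximum preserves this. For Odd, the other argument of the maximum is at most $x_2\le a^{t'}$. The case $J\in I^-$ is the same with $x_1$ and $x_2$ exchanged.
\end{proof}

With all weights equal to $1/k$, both winning regions have weight at most $1$. By Lemma~\ref{lem:correct}(i), $\proc{Separate}$ returns exactly the winning region of Even.

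\subsection{Analysis}\label{sec:analysis}

Consider the tree of calls to $\proc{Separate}$ and $\proc{Label}$, and regard $\proc{Step}$ and its subroutines as part of $\proc{Label}$. From a call to its child, $\gamma$ grows by a factor of at least $4/3$, with two exceptions in which it is unchanged:
\begin{itemize}
\item $\proc{Label}$ with $\lambda=1$ calls $\proc{Separate}$;
\item $\proc{Separate}$ calls $\proc{Label}$ with $\lambda=3/4$.
\end{itemize}
So at most three nested calls share a value of $\gamma$. We start with $\gamma=1/k^2$, and hence the tree has depth $\Oo(\log k)$.

A vertex is \emph{active} in a call to $\proc{Label}$ or $\proc{Step}$ if $l(v)<u(v)$. In a call to $\proc{Separate}$ all vertices of $P$ are active. The \emph{size} of a call is its number of active vertices.

The two recursive calls of $\proc{Step}$ have the active sets $\{v:x_2(v)<x_1(v)\}$ and $\{v:x_1(v)<x_2(v)\}$. These are \emph{disjoint} subsets of the active set of the caller. Thus, although the binary search branches, a vertex is active in only $\Oo(\log d)$ of its nodes. Each node makes at most three calls to $\proc{Separate}$ and $\proc{Label}$, none of larger size than its own.

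It follows that the children of a call of size $s$ have total size $\Oo(s\log d)$. The total size of all calls is therefore at most
\[
k\cdot(\Oo(\log d))^{\Oo(\log k)}=k^{\Oo(\log\log d)} .
\]
Calls of size $0$ return at once, and every call does polynomial work of its own.

At any time the stack has $\Oo(\log k\log d)$ frames, including those of $\proc{Step}$. Each frame holds a constant number of sets and labellings, of $\Oo(k\log d)$ bits each. Exits and weights need not be stored. The status of an edge is found by inspecting the probes on the stack, from the outermost inwards. A weight is found by multiplying the factors prescribed by the frames on the stack. It has the form $2^p3^q/k$ with $|p|,|q|=\Oo(\log k)$. We have proved the following theorem.

\begin{thm}\label{thm:fast}
Algorithm~\ref{alg:sep} solves a parity game with $k\ge2$ vertices and priorities at most $d\ge4$ in time $k^{\Oo(\log\log d)}\cdot d^{\Oo(1)}$, with $\Oo(k\log k\log^2 d)$ bits of working memory.
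\end{thm}

\section{Combining the two algorithms}\label{sec:main}

\begin{thm}\label{thm:main}
There is a deterministic algorithm that, given read-only access to a parity game with $n$ vertices and priorities at most $2n$, computes both winning regions in time $n^{\Oo(\log\log n)}$ with $\Oo(n)$ bits of working memory. Within the same bounds it writes positional winning strategies for both players to a write-only output.
\end{thm}

\begin{proof}
We may assume that $n$ is large. Put $b=\log^3 n$. By Theorem~\ref{thm:fast}, a subgame with at most $n/b$ vertices is solved in time $n^{\Oo(\log\log n)}$ with $\Oo(n)$ bits. Theorem~\ref{thm:pool} now gives the winning regions, since $\log b=\Oo(\log\log n)$.

A strategy need not fit into $\Oo(n)$ bits, so we compute its moves one at a time. We use Zielonka's construction~\cite{Zie} of a positional winning strategy on a nonempty subgame $H$ that $\wp$ wins everywhere. Let $N$ be the set of vertices of the largest priority in $H$.
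\begin{itemize}
\item If this priority favours $\wp$, put $Y=N$. On $Y$, move to the first successor in $H$.
\item Otherwise let $Y$ be the winning region of $\wp$ in $H\setminus\atr_{\bar\wp}(N,H)$, which is nonempty. On $Y$, apply the construction recursively.
\end{itemize}
In both cases, use attractor moves on $\atr_\wp(Y,H)\setminus Y$, and apply the construction recursively to $H\setminus\atr_\wp(Y,H)$. The attractor move at a vertex is the edge that causes it to be added in a fixed computation of the attractor.

To find the move at a given vertex $v$, we start with the winning region of $\wp$ and repeatedly replace $H$ by the piece that contains $v$. Each replacement shrinks $H$. So this takes at most $n$ calls to the solver and a constant number of further sets. All choices are deterministic, and hence the moves found for different vertices belong to one strategy.
\end{proof}

The result compares with the main theorem of~\cite{LPSW} as follows.
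\begin{itemize}
\item For every $d$, the working memory drops to $\Oo(n)$ bits.
\item When $d=n^{\Omega(1)}$, the time drops from $n^{\Oo(\log n)}$ to $n^{\Oo(\log\log n)}$. More generally, the exponent is asymptotically smaller whenever $d=(\log n)^{\omega(1)}$.
\item When $d=(\log n)^c$ for a constant $c>1$, the two exponents have the same order. When $d=\Oo(\log n)$, the time bound of~\cite{LPSW} is the better one.
\end{itemize}

\section{Conclusion}

We have shown that a constant number of bits per vertex suffices to solve parity games in time $n^{\Oo(\log\log n)}$. We prove no lower bound, but we know no way to compute even one attractor with $o(n)$ bits in quasipolynomial time.

Several ingredients have precedents. The descent in Algorithm~\ref{alg:round} is Zielonka's~\cite{Zie}, and rebuilding it from remembered regions resembles van Dijk's tangle learning~\cite{vD}. Case distinctions on the size of a region go back to Jurdzi\'nski, Paterson, and Zwick~\cite{JPZ} and to~\cite{LPSW}. Lemma~\ref{lem:score}(i) is a counting argument in the manner of Erd\H{o}s and Szekeres~\cite{ES}. To our knowledge, the new step is to keep only the smaller share and then read the winner off the history. The resulting recursion needs neither precision parameters nor a universal tree.

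In Section~\ref{sec:fast}, the separation guarantee comes from~\cite{LPSW}. The reweighting is boosting in the sense of Freund and Schapire~\cite{FS}. Its use in $\proc{Repair}$, where the demands violated by a guess become heavier in a recursive call, is taken from the analysis of OpenAI's price search~\cite{OAI}, as presented in~\cite{Com,LXF}. Halving the range of priorities while the two branches work on disjoint parts of the graph is familiar from the one-player algorithm of King, Kupferman, and Vardi~\cite{KKV}.

It remains open whether parity games can be solved in polynomial time with $\Oo(n)$ bits. Speeding up the solver of Section~\ref{sec:fast} would not be enough, because Theorem~\ref{thm:pool} pays a polynomial factor in time for each constant factor that it saves in memory.

\end{document}
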